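# Equivalent Example and Rado Losses: a Complete Classification and a Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Some losses over examples can be minimised through a loss over sums of examples, called Rademacher observations (rados). Nock (2015) represented both kinds of loss by games, gave an implicit criterion for the two games to agree, and checked it for the logistic, square, ReLU and unhinged losses. We first determine all solutions of this criterion. Agreement at a single sample size $m\ge3$ forces the example loss to be one of these four, up to rescaling and the addition of a linear term. We also identify all the corresponding generators, with no assumption of smoothness or strict convexity. The threshold is sharp, since a further solution exists for $m=2$. Second, we show that approximation does not enlarge the list. For any other convex loss that is not even, and on all large enough sample sizes, every rado game selects a classifier with constant excess empirical risk on some bounded sample. This holds even when the game is tuned to the sample size, and it covers the hinge, exponential and Matsushita losses.

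## 1 Introduction

A linear classifier can be fitted for the logistic loss without access to individual examples: one minimises an exponential loss over their subset sums, the rados (Nock et al., 2015). A similar fact holds for the square loss (Patrini et al., 2016b). Nock (2015, 2016) derived both from a pair of two-player games, each specified by a convex *generator*. His main theorem states that the two games agree if and only if their optimal strategies satisfy a compatibility condition at every margin vector. He also showed that the example generator must be symmetric, and he exhibited four solutions.

This leaves two questions. The first is which generators meet the condition. Symmetry only forces the odd part of the loss to be linear, which is true of an infinite-dimensional family that includes all symmetric proper losses (Patrini et al., 2016a). The second is whether exact agreement matters. A learner would be satisfied with a rado loss whose minimisers become nearly optimal for the example loss as the sample grows.

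Our first contribution answers the first question. For every fixed $m\ge3$, we replace the criterion by an explicit list of generators (Theorem 2). We also give a trigonometric solution for $m=2$ that is not on the list, so three examples are needed.

Our second contribution answers the second question (Theorem 5). A convex loss that is not even either has an exact rado equivalent at all sample sizes, or stays a constant excess risk away from every rado game at all large sample sizes.

Entropy and squares are singled out by several earlier characterisations. Csiszár (1991) obtains them from consistency postulates on inference rules. Gerber (1974), Pomatto et al. (2020), Mu et al. (2024) and Whitmeyer (2026) obtain exponential or mean-variance functionals from additivity over independent random variables. Cruz et al. (2026) classify the $f$-divergences that tensorise. Rado losses are optimised certainty equivalents (Ben-Tal and Teboulle, 2007), whose main subclasses are axiomatised by Blier-Wong et al. (2026). These results impose their axioms on rich families of distributions, and do not apply here. We only know additivity on weighted sums of $m$ fair signs, a family that is not closed under convolution. The solution for $m=2$ shows that this restriction can change the answer.

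Section 2 presents the classification, Section 3 presents the gap, and Section 4 concludes. All proofs are in the appendix.

## 2 Games and the classification of equivalent losses

Fix $m\ge1$, and let $[m]=\{1,\dots,m\}$ and $N=2^m$. For $\mathbf z\in\mathbb R^m$ and $I\subseteq[m]$, write $z_I=\sum_{i\in I}z_i$. If $z_i$ is the margin of a linear classifier on example $i$, then $z_I$ is its margin on the rado indexed by $I$.

A *generator* is a convex lower semicontinuous function $\mathbb R\to\mathbb R\cup\{+\infty\}$. A star denotes convex conjugation. Following Nock (2015), generators $\varphi_e$ and $\varphi_r$ define an example loss and a rado loss:

$$
\ell_e(\mathbf z)=-\inf_{\mathbf p\in\mathbb R^m}\sum_{i\in[m]}\big(p_iz_i+\varphi_e(p_i)\big)=\sum_{i\in[m]}\ell(z_i),\qquad \ell(z)=\varphi_e^\star(-z),\tag{1}
$$

$$
\ell_r(\mathbf z)=-\inf_{\mathbf q\in\mathbb R^N:\ \sum_Iq_I=1}\ \sum_{I\subseteq[m]}\big(q_Iz_I+\varphi_r(q_I)\big).\tag{2}
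$$

We consider only generators whose losses are real-valued. The positive weights $\mu_e,\mu_r$ of the original formulation are absorbed in the generators.

**Definition 1.** The generators $\varphi_e,\varphi_r$ are *$m$-proportionate* if $\ell_e-\ell_r$ is constant on $\mathbb R^m$. They are *proportionate*, in the sense of Nock (2015), if for every $m$ some positive multiples of them are $m$-proportionate.

For differentiable generators, Nock's criterion asks that the optimisers satisfy $p_i^*(\mathbf z)=\sum_{I\ni i}q_I^*(\mathbf z)$ for all $i$ and $\mathbf z$. In general it is a pair of subdifferential inclusions.

To describe the solutions, we use parameters $\tau>0$ and $\alpha\ne0$, and put
$$
\tilde q=\frac1\alpha\Big(q-\frac{1-\alpha}{N}\Big).
$$

| | $\varphi_r(q)$ | $\ell(z)$ | $\ell_r(\mathbf z)$ |
|---|---|---|---|
| I | $\tau\tilde q\log\tilde q$ for $\tilde q\in[0,1]$, and $+\infty$ for $\tilde q<0$ | $\tau\log(1+e^{-\alpha z/\tau})-\frac{1-\alpha}2z$ | $\tau\log\sum_Ie^{-\alpha z_I/\tau}-(1-\alpha)\mathbb E_Iz_I$ |
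| II | $\tau Nq^2/2$ on $\mathbb R$ | $\frac{z^2}{8\tau}-\frac z2$ | $\frac1{2\tau}\mathrm{Var}_I\,z_I-\mathbb E_Iz_I$ |
| III | $0$ for $\tilde q\in[0,1]$, and $+\infty$ for $\tilde q<0$ | $\max\{0,-\alpha z\}-\frac{1-\alpha}2z$ | $\max_I(-\alpha z_I)-(1-\alpha)\mathbb E_Iz_I$ |
| IV | any generator whose domain contains $1/N$ as an endpoint | $-\frac z2$ | $-\mathbb E_Iz_I$ |

*Table 1. Means and variances are over a uniform $I\subseteq[m]$. In rows I and III, any convex lower semicontinuous continuation to $\tilde q>1$ is allowed.*

**Theorem 2.** *Fix $m\ge3$. A generator $\varphi_r$ is $m$-proportionate to some $\varphi_e$ if and only if, up to the addition of an affine function, it appears in Table 1. The losses are then those of the table, up to additive constants. The "if" part holds for all $m\ge1$.*

(Proved in Subsection 5.2.) The generator $\varphi_e$ is recovered from $\ell$ by conjugation. Taking $\alpha=1$ gives the four known equivalences, and other values of $\alpha$ combine the logistic or ReLU loss with the unhinged loss. In row I, $\alpha>1$ is label smoothing, and $0<\alpha<1$ is the correction of Natarajan et al. (2013) for symmetric label noise.

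The list shrinks when the generators may not depend on $m$.

**Corollary 3.** *A generator $\varphi_r$ is proportionate to some $\varphi_e$ if and only if, up to a positive factor and an affine term, one of the following holds:*

- *$\varphi_r(q)=q^2$ on $\mathbb R$;*
- *$\varphi_r(q)=q\log q$ on $[0,1]$, and $\varphi_r=+\infty$ on $(-\infty,0)$;*
- *$\varphi_r=0$ on $[0,1]$, and $\varphi_r=+\infty$ on $(-\infty,0)$.*

(Proved in Subsection 5.3.) The generator that Nock (2015) uses for the unhinged loss depends on $m$, and the corollary shows that this is unavoidable. We next show that Theorem 2 fails for two examples.

**Lemma 4.** *Let $\varphi(q)=-\log\sin(\pi q)$ on $(0,1)$, and $\varphi=+\infty$ elsewhere. Then $\varphi_e=2\varphi$ and $\varphi_r=\varphi$ are $2$-proportionate. Neither $\varphi_r$ nor the resulting loss $\ell$ appears in Table 1.*

(Proved in Subsection 5.4.)

## 3 Learning with losses outside the classification

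We now ask much less of the rado loss. Its values may be unrelated to those of the example loss, and its generator may change arbitrarily with $m$. We only want its minimiser to have nearly optimal empirical risk. We set aside even convex losses, since the zero classifier minimises them on all data.

**Theorem 5.** *Let $\ell:\mathbb R\to\mathbb R$ be convex and not even. Exactly one of the following holds.*

*(a) Up to a positive factor and an additive constant, $\ell$ appears in Table 1. Hence, for every $m$, $\sum_i\ell(z_i)$ is an increasing affine function of a rado loss.*

*(b) There are $R,\delta>0$ and $m_0$, depending only on $\ell$, with the following property. For every $m\ge m_0$ and every generator $\varphi_r$, there are $\mathbf z,\mathbf z'\in[-R,R]^m$ such that $\ell_r$ is strictly increasing along the segment from $\mathbf z$ to $\mathbf z'$, whereas*
$$
\frac1m\sum_i\ell(z_i)\ \ge\ \frac1m\sum_i\ell(z_i')+\delta .
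$$

(Proved in Subsection 5.5.) Case (b) describes a learning problem with two bounded features. Give example $i$ any label $y_i\in\{-1,1\}$ and the observation $y_i\cdot(z_i,z_i')$, and learn a convex combination of the two features. The rado loss has the unique minimiser $(1,0)$, whose excess empirical risk is at least $\delta$, even though all $2^m$ rados are available. Case (b) also implies that, for every nondecreasing function $\Phi$,
$$
\sup_{\mathbf z\in[-R,R]^m}\Big|\sum_i\ell(z_i)-\Phi(\ell_r(\mathbf z))\Big|\ge\frac{\delta m}2 .
$$

The hinge, squared hinge and exponential losses fall in case (b), because their odd parts are not linear. So do two losses that pass the symmetry test. The double hinge loss $\max\{0,(1-z)/2,-z\}$ has two kinks. Matsushita's loss $\sqrt{1+z^2}-z$ has a positive second derivative that decays polynomially. No loss in Table 1 has either property.

## 4 Conclusion

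Up to rescaling and linear terms, the four known equivalences are the only ones that the rado game produces, and three examples suffice to force this. Every other convex loss that is not even incurs a constant excess risk on large samples. The constants in Theorem 5 come from compactness and are not explicit. Both theorems concern losses of the form (2), so learning other losses from rados calls for a different way of aggregating them.

## Appendix: contents

- 5.1 Notation and duality
- 5.2 Proof of Theorem 2
- 5.3 Proof of Corollary 3
- 5.4 Proof of Lemma 4
- 5.5 Proof of Theorem 5

## 5 Proofs

### 5.1 Notation and duality

Expectations are over a uniform $\sigma\in\Sigma_k=\{-1,1\}^k$. Identify $I\subseteq[m]$ with the $\sigma\in\Sigma_m$ that equals $1$ exactly on $I$, and set
$$
\mathbf x=-\mathbf z/2,\qquad q_I=\frac{1+Q(\sigma)}N,\qquad v(y)=N\varphi_r\Big(\frac{1+y}N\Big).
$$
Then $\ell_r(\mathbf z)=\sum_ix_i+D_m(\mathbf x)$, where for any $k\ge1$ we define
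$$
D_k(\mathbf x)=\sup\big\{\mathbb E[Q\,\sigma\cdot\mathbf x-v(Q)]\ :\ Q:\Sigma_k\to\mathbb R,\ \mathbb EQ=0\big\}.\tag{3}
$$
The function $D_k$ is convex and invariant under signed permutations of the coordinates. Jensen's inequality gives $D_{k+1}(\mathbf x,0)=D_k(\mathbf x)$ and $D_k(\mathbf 0)=-v(0)$. In particular, $v(0)$ is finite.

Let $\mathcal V$ be the set of nonnegative generators that vanish at $0$. It is closed under conjugation. Its members are nonincreasing on $(-\infty,0]$ and nondecreasing on $[0,\infty)$.

We may assume $v\in\mathcal V$, at the cost of adding a constant to $D_k$. If $0$ is interior to $\operatorname{dom}v$, subtract from $v$ a supporting affine function at $0$. Otherwise we are in row IV. Only $Q=0$ then contributes to (3), and we may replace $v$ by the function that is $0$ at $0$ and $+\infty$ elsewhere.

For $v\in\mathcal V$, put
$$
w=v^\star,\qquad s(r)=\tfrac12\big(v(r)+v(-r)\big),\qquad f=D_1=s^\star .
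$$
For $q\in\partial w(T)$, let $B_{T,q}(u)=w(T+u)-w(T)-qu$. This function belongs to $\mathcal V$.

Part (ii) of the next lemma is the usual duality for optimised certainty equivalents (Ben-Tal and Teboulle, 2007).

**Lemma 6.** *Let $v\in\mathcal V$ with $f$ finite, and let $\mathbf x\in\mathbb R^k$.*

*(i) If $\mathbb EQ=0$, then $\mathbb Ev(Q)\ge2^{1-k}s(2^{-k}\|Q\|_\infty)$. The supremum in (3) is finite and attained.*

*(ii) $D_k(\mathbf x)=\min_t\mathbb E\,w(t+\sigma\cdot\mathbf x)$, and some minimiser has $|t|\le\|\mathbf x\|_1$.*

*(iii) A number $t$ and a centred $Q$ are both optimal if and only if $Q(\sigma)\in\partial w(t+\sigma\cdot\mathbf x)$ for all $\sigma$. In that case, with $\mathbf p=\mathbb E[Q\sigma]$ and $B_\sigma=B_{t+\sigma\cdot\mathbf x,\,Q(\sigma)}$,*
$$
D_k(\mathbf x+\xi)-D_k(\mathbf x)-\mathbf p\cdot\xi=\min_u\mathbb E\,B_\sigma(u+\sigma\cdot\xi).\tag{4}
$$
*Some minimiser has $|u|\le\|\xi\|_1$. In particular, $\mathbf p\in\partial D_k(\mathbf x)$.*

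*Proof.* A centred $Q$ has $\max Q\ge2^{-k}\|Q\|_\infty$ and $\min Q\le-2^{-k}\|Q\|_\infty$, which gives the inequality in (i). Since $s(r)\ge c|r|-f(c)$ for every $c>0$, the function $s$ is superlinear. The rest of (i) follows.

The Fenchel–Young inequality gives $\mathbb E[Q\,\sigma\cdot\mathbf x-v(Q)]\le\mathbb Ew(t+\sigma\cdot\mathbf x)$ for centred $Q$, with equality exactly under the condition in (iii). Suppose $0$ is interior to $\operatorname{dom}v$. The convex function $c\mapsto\inf\{\mathbb E[v(Q)-Q\,\sigma\cdot\mathbf x]:\mathbb EQ=c\}$ then has a subgradient $t$ at $0$, and this $t$ satisfies $\mathbb Ew(t+\sigma\cdot\mathbf x)\le D_k(\mathbf x)$. If $0$ is not interior, then $w$ vanishes on a half-line and both sides of (ii) are zero.

Identity (4) is (ii) at $\mathbf x+\xi$, rearranged. The bounds on $t$ and $u$ follow from monotonicity on each half-line. ∎

We also use two standard facts. A convex function on an open interval is twice differentiable almost everywhere, and it is strongly convex if this second derivative has a positive lower bound almost everywhere. If a member of $\mathcal V$ is finite and strongly convex near $0$, then its conjugate has a Lipschitz derivative near $0$.

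### 5.2 Proof of Theorem 2

**Sufficiency.** In rows I and III, the vector $(\tilde q_I)_I$ ranges over the probability simplex, and
$$
\sum_Iq_Iz_I=\alpha\sum_I\tilde q_Iz_I+(1-\alpha)\mathbb E_Iz_I .
$$
Optimising over the simplex gives the stated $\ell_r$. It splits over the examples because
$$
\sum_Ie^{-\alpha z_I/\tau}=\prod_i(1+e^{-\alpha z_i/\tau}),\qquad \max_I(-\alpha z_I)=\sum_i\max\{0,-\alpha z_i\},\qquad \mathbb E_Iz_I=\tfrac12\sum_iz_i .
$$
In row II, $v(y)=\tau y^2/2$ after normalisation, so $D_m(\mathbf x)=\|\mathbf x\|_2^2/(2\tau)$. In row IV, $D_m=0$.

**Necessity.** Assume $m$-proportionality outside row IV, and normalise $v\in\mathcal V$. Then $D_m$ is a sum of functions of single coordinates and vanishes at $\mathbf 0$, so
$$
D_k(\mathbf x)=\sum_{i\le k}f(x_i)\qquad(k\le m).\tag{5}
$$
Let $a=\sup\{r:s(r)<\infty\}\in(0,\infty]$, and let $b\ge0$ be the right derivative of $f$ at $0$.

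Step 1 derives an identity from (5), and Step 2 treats $b>0$. For $b=0$, Steps 3 and 4 prove regularity, Step 5 finds $w$ near $0$, and Steps 6 and 7 extend the result.

**Step 1: an identity from two examples.** Let
$$
S_k(\mathbf p)=\inf\{\mathbb Ev(Q):\mathbb EQ=0,\ \mathbb E[Q\sigma]=\mathbf p\}.
$$
By Lemma 6(i), this convex function is lower semicontinuous, and the infimum is attained when finite. Its conjugate is $D_k$, so (5) gives
$$
S_k(\mathbf p)=\sum_{i\le k}s(p_i)\qquad(k\le m).\tag{6}
$$

For $|p|<a$, define two members of $\mathcal V$ by
$$
s_p(r)=\tfrac12\big(v(p+r)+v(p-r)\big)-v(p),\qquad f_p=s_p^\star .
$$
The functions that are feasible for $S_2(p,r)$ are $Q(\sigma)=\sigma_1p+\sigma_2r_{\sigma_1}$ with $r_++r_-=2r$. Hence (6) reads
$$
2s(r)=\inf_{r_++r_-=2r}\big[s_p(r_+)+s_{-p}(r_-)\big].\tag{7}
$$
Taking conjugates gives
$$
2f=f_p+f_{-p},\qquad\text{and so}\qquad f_p\le2f .\tag{8}
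$$

If $p\in\partial w(T)$, then $B_{T,p}^\star(r)=v(p+r)-v(p)-Tr$, whose even part is $s_p$. Such a $T$ exists because $p$ is interior to $\operatorname{dom}v$. Lemma 6(ii), applied to $B_{T,p}^\star$ with $k=1$, gives
$$
f_p(y)=\min_{|u|\le|y|}\tfrac12\big[B_{T,p}(u+y)+B_{T,p}(u-y)\big]
=v(p)+\min_t\big[\tfrac12w(t+y)+\tfrac12w(t-y)-pt\big].\tag{9}
$$

**Step 2: if $b>0$, we are in row III.** The zero set $Z$ of $v$ is a closed interval, and
$$
Z\cap(-Z)=\{s=0\}=\partial f(0)=[-b,b].
$$
Replacing $v(y)$ by $v(-y)$ does not change $D_k$, so we may assume $\min Z=-b$.

By (6), $S_m(b,\dots,b)=0$. So there is a centred $Q$ with values in $Z$ and $\mathbb E[Q\sigma_i]=b$ for all $i$. Then $Q+b\ge0$ and $\mathbb E[(1-\sigma_i)(Q+b)]=0$ for all $i$. Thus $Q+b$ vanishes except at $\sigma=\mathbf 1$, where it equals $Nb$. It follows that
$$
Z\supseteq[-b,(N-1)b]\supseteq[-b,7b].
$$

Suppose $a>b$, and choose $b<p<\min\{a,3b\}$. Then $s_p(p+b)=0$, so $f_p(y)\ge(p+b)y$. As $y\downarrow0$, this contradicts $f_p(y)\le2f(y)=2by+o(y)$. Hence $a=b$, and $v=+\infty$ to the left of $-b$.

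The change of variables in Subsection 5.1 gives $N\tilde q=1+y/\alpha$. We are therefore in row III, with $\alpha=b$, or with $\alpha=-b$ if $v$ was reflected.

From now on $b=0$. Then $f'(0)=0$, and $s(r)>0$ for $r\ne0$.

**Step 3: $f(y)=O(y^2)$.** Let $x>0$ be a point where $f$ is twice differentiable, and let $(t,Q)$ be optimal for $D_2(x,x)$. By Lemma 6,
$$
\tfrac12s(\|Q\|_\infty/4)\le\mathbb Ev(Q)\le2xf'(x).
$$
We can therefore fix such an $x$ small enough that $\|Q\|_\infty<a$. Choose $C>0$ with $f(x+\xi)-f(x)-f'(x)\xi\le C\xi^2$ for $|\xi|\le1$. Let $B_\sigma$, for $\sigma\in\Sigma_2$, be as in (4).

Fix $0<y\le1/2$, and put
$$
K=16Cy^2,\qquad A_\pm=\{\sigma\in\Sigma_2:B_\sigma(\pm2y)>K\}.
$$
Take distinct $\sigma,\sigma'\in\Sigma_2$, and let $i$ be a coordinate in which they differ. Apply (4) with $\xi_i=2y\sigma_i$ and the other coordinate of $\xi$ zero. We obtain a $u$ with
$$
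B_\sigma(u+2y)+B_{\sigma'}(u-2y)\le K .
$$
If $u\ge0$, then $\sigma\notin A_+$. If $u\le0$, then $\sigma'\notin A_-$. So either one of $A_+,A_-$ is empty, or $A_+=A_-=\{\sigma^0\}$ for some $\sigma^0$.

The pair $(t,Q)$ is also optimal for $D_3(x,x,0)$. By (4) and (5),
$$
f(y)=\min_u\frac18\sum_{\sigma\in\Sigma_2}\big[B_\sigma(u+y)+B_\sigma(u-y)\big].
$$
If $A_\pm$ is empty, the choice $u=\pm y$ gives $f(y)\le K/2$. Otherwise, choose $u\in[-y,y]$ to minimise the term of $\sigma^0$. Then (8) and (9) give
$$
f(y)\le\tfrac14f_{Q(\sigma^0)}(y)+\tfrac34K\le\tfrac12f(y)+\tfrac34K .
$$
In both cases, $f(y)\le24Cy^2$.

**Step 4: $w'$ exists and is bi-Lipschitz near $0$.** By (8) and Step 3, $f_p(y)\le48Cy^2$ for $|y|\le1/2$. Hence $s_p(r)\ge r^2/(192C)$ for small $r$ and all $|p|<a$. So $v$ is strongly convex on $(-a,a)$. Therefore $g=w'$ exists and is Lipschitz on an open interval $J\ni0$. We have $g(0)=0$, and we may take $g(J)\subseteq(-a,a)$.

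At a point $p\in(-a,a)$ where $v$ is twice differentiable, (7) gives $2s(r)\le s_p(2r)=O(r^2)$. Thus $v(r)=O(r^2)$, and $w(t)>0$ for $t\ne0$. So the monotone Lipschitz function $g$ is not constant. For some $\eta>0$, the set $A=\{t\in J:g'(t)\text{ exists and is at least }\eta\}$ has positive measure.

Steinhaus's theorem states that $A-A$ then contains an interval $(-2y_0,2y_0)$. Its use to obtain regularity is classical for functional equations (Járai, 2005). Given $|y|<y_0$, choose $T_\pm\in A$ with $T_+-T_-=2y$, and put
$$
p=\tfrac12\big(g(T_+)+g(T_-)\big),\qquad r=\tfrac12\big(g(T_+)-g(T_-)\big),\qquad B_\pm=B_{T_\pm,\,g(T_\pm)} .
$$
The last expression in (9) gives
$$
\begin{aligned}
f_p(y+\xi)-f_p(y)-r\xi&=\min_u\tfrac12\big[B_+(u+\xi)+B_-(u-\xi)\big]\\
&\ge\tfrac12\min\{B_+(\xi),B_-(-\xi)\}\ \ge\ \tfrac\eta4\xi^2+o(\xi^2).
\end{aligned}
$$
The first inequality follows by considering the sign of $u\xi$.

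By (8), $2f-f_p$ is convex. Comparing symmetric second differences shows that $f''\ge\eta/4$ almost everywhere on $(-y_0,y_0)$. Hence $s=f^\star$ has a Lipschitz derivative near $0$. So does $v$, because $v$ and $2s-v$ are both convex. Since $v'(g(t))=t$, the function $g$ is bi-Lipschitz near $0$.

**Step 5: $w$ is quadratic or exponential near $0$.** Let $h=g'$ and $\psi=\log h$. Near $0$, the function $\psi$ is defined almost everywhere, measurable and bounded.

For small $y$, the increasing maps $c\mapsto g(c+y)+g(c-y)$ are uniformly bi-Lipschitz on a fixed neighbourhood of $0$, and their value at $0$ is $O(y)$. So there is $\varepsilon>0$ such that, for $|c|,|y|<\varepsilon$, the equation
$$
g(c+y)+g(c-y)+g(c'+y)+g(c'-y)=0
$$
has a unique solution $c'$ in that neighbourhood. For each fixed $y$, the map $c\mapsto c'$ is bi-Lipschitz. Hence, for each such $y$ and almost every $c$, the function $g$ is differentiable at all four points $c\pm y$ and $c'\pm y$.

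Fix such a pair $(c,y)$. Put $t=(c+c')/2$, $x=(c-c')/2$ and $T_\sigma=t+\sigma_1x+\sigma_2y$. By Lemma 6(iii), $t$ and $Q(\sigma)=g(T_\sigma)$ are optimal for $D_3(x,y,0)$. Moreover $B_\sigma(u)=\frac12h(T_\sigma)u^2+o(u^2)$.

Let $\bar h=\mathbb Eh(T_\sigma)>0$, and let $\nu$ be the probability on $\Sigma_3$ proportional to $h(T_\sigma)$. The right side of (4) equals
$$
\tfrac12\bar h\operatorname{Var}_\nu(\sigma\cdot\xi)+o(\|\xi\|^2).
$$
By (5), the left side is a sum of functions of single coordinates of $\xi$. This has two consequences.

- The signs $\sigma_1,\sigma_2$ are uncorrelated under $\nu$. Being two-valued, they are independent.
- The function $f$ has second-order expansions at $y$ and at $0$, with second derivatives $\bar h\operatorname{Var}_\nu\sigma_2$ and $\bar h\operatorname{Var}_\nu\sigma_3=\bar h$. Their ratio $\operatorname{Var}_\nu\sigma_2$ therefore depends on $y$ alone.

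By independence, we may compute this variance conditionally on $\sigma_1=1$:
$$
\operatorname{Var}_\nu\sigma_2=\frac{4h(c+y)h(c-y)}{(h(c+y)+h(c-y))^2}=\cosh^{-2}\Big(\frac{\psi(c+y)-\psi(c-y)}2\Big).
$$
So for every $|y|<\varepsilon$ there is a number $\omega(y)$ such that
$$
|\psi(c+y)-\psi(c-y)|=\omega(y)\quad\text{for almost every }|c|<\varepsilon .\tag{10}
$$

Integrating in $c$ and using the continuity of translations in $L^1$ shows that $\omega(y)\to0$ as $y\to0$. By (10), the mollifications of $\psi$ are then equicontinuous near $0$. So $\psi$ agrees almost everywhere near $0$ with a continuous function, which we also call $\psi$.

After shrinking $\varepsilon$, (10) holds for every $c$. A continuous function of constant modulus on an interval is constant, so $\psi(c+y)-\psi(c-y)$ does not depend on $c$. Thus the small second differences of $\psi$ vanish, and $\psi$ is affine near $0$. Since $w(0)=g(0)=0$, near $0$ we have
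$$
w(t)=\frac{t^2}{2\tau}\qquad\text{or}\qquad w(t)=\tau w_0(\alpha t/\tau),\quad\text{where }w_0(t)=e^t-1-t,
$$
for some $\tau>0$ and $\alpha\ne0$.

By Lemma 6(ii), property (5) survives multiplying $w$ by a positive constant and its argument by a nonzero one. So we may take $\tau=\alpha=1$ in the last two steps.

**Step 6: the quadratic case gives row II.** Suppose $w(t)=t^2/2$ on $(-L,L)$. For $|x|<L$, we have $f(x)=x^2/2$, and $t=0$ is the unique minimiser for $D_1(x)$.

Let $0\le x,y<L$, and let $t$ be optimal for $D_3(x,y/2,y/2)$. Conditioning on whether $\sigma_2=\sigma_3$ gives
$$
\frac{x^2}2+\frac{y^2}4=\tfrac12\mathbb Ew(t+\sigma_1x)+\tfrac12\mathbb Ew(t+\sigma_1x+\sigma_2y)\ge\tfrac12D_1(x)+\tfrac12D_2(x,y)=\frac{x^2}2+\frac{y^2}4 .
$$
Equality forces $t=0$, and shows that $t=0$ is optimal for $D_2(x,y)$.

Let $Q$ be optimal for $D_2(x,y)$. Lemma 6(iii) gives $Q(1,-1)=x-y=-Q(-1,1)$ and $\mathbb E[Q\sigma_1]=x$. Together with $\mathbb EQ=0$, this yields $Q(1,1)=x+y=-Q(-1,-1)$. Hence $T\in\partial w(T)$ for all $|T|<2L$, and $w(t)=t^2/2$ on $(-2L,2L)$. Iterating, $w$ and $v$ are quadratic on $\mathbb R$.

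**Step 7: the exponential case gives row I.** Suppose $w=w_0$ near $0$. For $\theta>0$, let $\mathbf x(\theta)=\theta\cdot(2,1,\dots,1)\in\mathbb R^m$, and put
$$
t^0=-\sum_i\log\cosh x_i,\qquad T^0_\sigma=t^0+\sigma\cdot\mathbf x=\sum_i\log(1+\sigma_i\tanh x_i),
$$
$$
Q^0(\sigma)=w_0'(T_\sigma^0)=\prod_i(1+\sigma_i\tanh x_i)-1 .
$$
Then $\mathbb EQ^0=0$ and $\mathbb E[Q^0\sigma_i]=\tanh x_i$.

Let $H(\theta)=[T^0_{-\mathbf 1},T^0_{\mathbf 1}]$. This interval shrinks to $\{0\}$ as $\theta\downarrow0$. Both endpoints move strictly outwards as $\theta$ grows, and the union of the intervals is $(-\infty,\log N)$. Call $\sigma$ *inner* if $\sigma\ne\pm\mathbf 1$. For inner $\sigma$, the point $T^0_\sigma$ is interior to $H(\theta)$.

Let $\theta^*>0$ be the supremum of the $\theta$ for which $w=w_0$ on $H(\theta)$, and suppose it is finite. Since the graph of $\partial w$ is closed, $w_0'(T)\in\partial w(T)$ throughout $H(\theta^*)$. We make two observations for $\theta$ near $\theta^*$.

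First, for $x$ near any $x_i(\theta^*)$, both points $\log(1\pm\tanh x)$ are interior to $H(\theta^*)$. Lemma 6(iii) with $k=1$ shows that $f'=\tanh$ there. By (5), every optimal $Q$ for $D_m(\mathbf x(\theta))$ satisfies $\mathbb E[Q\sigma_i]=\tanh x_i$.

Second, $t^0(\theta^*)$ is optimal for $D_m(\mathbf x(\theta^*))$ by Lemma 6(iii). It is the only minimiser, because the inner terms are strictly convex near it. Choose minimisers $t(\theta)$ with $|t(\theta)|\le\|\mathbf x(\theta)\|_1$. Since $w$ is lower semicontinuous and $D_m$ is continuous, $t(\theta)\to t^0(\theta^*)$ as $\theta\to\theta^*$. So the inner points $t(\theta)+\sigma\cdot\mathbf x(\theta)$ stay interior to $H(\theta^*)$, and an optimal $Q$ satisfies
$$
1+Q(\sigma)=e^{t-t^0}\big(1+Q^0(\sigma)\big)\quad\text{for inner }\sigma .
$$

Since $\sigma_1-\sigma_2$ vanishes at $\pm\mathbf 1$, the two observations give
$$
\tanh x_1-\tanh x_2=\mathbb E[(\sigma_1-\sigma_2)(1+Q)]=e^{t-t^0}(\tanh x_1-\tanh x_2).
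$$
As $x_1\ne x_2$, we get $t=t^0$. Now $Q-Q^0$ is supported on $\{\pm\mathbf 1\}$ and orthogonal to both $1$ and $\sigma_1$, so it is zero. Hence $w_0'(T)\in\partial w(T)$ at both endpoints of $H(\theta)$, for all $\theta$ near $\theta^*$. It follows that $w=w_0$ on $H(\theta)$ for some $\theta>\theta^*$, a contradiction.

Thus $w=w_0$ on $(-\infty,\log N)$. By conjugation, $v(y)=(1+y)\log(1+y)-y$ on $(-1,N-1)$. This extends to the endpoints because $v$ is convex and lower semicontinuous. The slope tends to $-\infty$ at $-1$, so $v=+\infty$ to the left of $-1$. Restoring the parameters replaces $v(y)$ by $\tau v(y/\alpha)$. Since $N\tilde q=1+y/\alpha$, this is row I. ∎

### 5.3 Proof of Corollary 3

Suppose the generators are proportionate. The domain of $\varphi_r$ contains $2^{-m}$ for every $m\ge1$, so row IV is impossible for $m\ge3$. If row II occurs for some $m\ge3$, then $\varphi_r$ is quadratic.

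Otherwise, each $m\ge3$ gives row I or III with some parameter $\alpha_m$. The limiting slopes of $\ell$ show that $\operatorname{dom}\varphi_e$ has length $|\alpha_m|$, so $|\alpha_m|$ is constant. The numbers $(1-\alpha_m)2^{-m}$ therefore tend to zero. Each of them is an endpoint of $\operatorname{dom}\varphi_r$, and there are at most two endpoints. Hence $\alpha_m=1$ for large $m$, which gives the other two cases.

Conversely, in rows I and III with $\alpha=1$, neither $\varphi_r$ nor $\ell$ depends on $m$. In row II we have $\varphi_e(p)=2\tau(p-\frac12)^2$, so both generators are independent of $m$ up to positive factors. ∎

### 5.4 Proof of Lemma 4

The function $\varphi$ is convex and lower semicontinuous. Take positive weights $q_I$, $I\subseteq\{1,2\}$, that sum to one. Put $p_i=\sum_{I\ni i}q_I$ and
$$
A=\sin(\pi q_\emptyset)\sin(\pi q_{\{1,2\}}),\qquad A'=\sin(\pi q_{\{1\}})\sin(\pi q_{\{2\}}).
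$$
The product-to-sum formula gives Ptolemy's identity:
$$
A+A'=\tfrac12\cos\pi(q_{\{1,2\}}-q_\emptyset)+\tfrac12\cos\pi(q_{\{1\}}-q_{\{2\}})=\sin(\pi p_1)\sin(\pi p_2).
$$
Since $AA'\le(A+A')^2/4$,
$$
\sum_I\varphi(q_I)=-\log(AA')\ge2\varphi(p_1)+2\varphi(p_2)+\log4,
$$
with equality when $A=A'$.

For fixed $\mathbf p\in(0,1)^2$, the weight $q_{\{1,2\}}$ ranges between $\max\{0,p_1+p_2-1\}$ and $\min\{p_1,p_2\}$. The quantity $A$ vanishes at the left end, $A'$ vanishes at the right end, and their sum is a positive constant. So equality holds at an interior point. As $\sum_Iq_Iz_I=p_1z_1+p_2z_2$, we obtain $\ell_r=\ell_e-\log4$.

Finally, every generator $\varphi_r$ or $\varphi_e$ arising from Table 1 has a domain that is $\mathbb R$ or contains one of its endpoints. The domain $(0,1)$ has neither property. ∎

### 5.5 Proof of Theorem 5

We first show that games on three examples form a closed class.

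**Lemma 7.** *Let $v_n\in\mathcal V$ have finite functions $D_3^{(n)}$ that converge pointwise to a finite function $F$ on $\mathbb R^3$. Then $F=D_3$ for some $v\in\mathcal V$.*

*Proof.* We use two results of Rockafellar and Wets (1998, Theorems 7.6 and 11.34). Every sequence of extended-real functions on $\mathbb R$ has an epi-convergent subsequence. If proper lower semicontinuous convex functions epi-converge to such a function, then their conjugates epi-converge to its conjugate.

So we may assume that $v_n$ epi-converges to some $v$, which lies in $\mathcal V$, and that $w_n=v_n^\star$ epi-converges to $w=v^\star$. In particular, $\liminf v_n(y_n)\ge v(y)$ whenever $y_n\to y$, and likewise for $w_n$.

Fix $\mathbf x\in\mathbb R^3$, and take optimal pairs $(t_n,Q_n)$ with $|t_n|\le\|\mathbf x\|_1$. Let $M_n=\|Q_n\|_\infty$ and $c=32(\|\mathbf x\|_1+1)$. Lemma 6(i) gives
$$
0\le D_3^{(n)}(\mathbf x)\le M_n\|\mathbf x\|_1-\tfrac14s_n(M_n/8)\le-M_n+\tfrac14D_3^{(n)}(c,0,0).
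$$
So $M_n$ is bounded, and $(t_n,Q_n)\to(t,Q)$ along a subsequence. The two lower limit inequalities, followed by (3) and Fenchel–Young, give
$$
\mathbb Ew(t+\sigma\cdot\mathbf x)\le F(\mathbf x)\le\mathbb E[Q\,\sigma\cdot\mathbf x-v(Q)]\le D_3(\mathbf x)\le\mathbb Ew(t+\sigma\cdot\mathbf x).\qquad∎
$$

Cases (a) and (b) exclude each other. We assume that (b) fails and prove (a). The plan is to freeze all but three margins and pass to the limit in the game on those three.

Put $\hat\ell(x)=\ell(-2x)$, and let $L(\mathbf x)$ be the average of the $\hat\ell(x_i)$. Since (b) fails, for each $n\ge1$ there are $m_n\ge n+6$ and $v_n\in\mathcal V$ whose function $D^{(n)}=D^{(n)}_{m_n}$ has the following property. For all $\mathbf x,\mathbf x'\in[-n-1,n+1]^{m_n}$ and $\mathbf p\in\partial D^{(n)}(\mathbf x)$,
$$
L(\mathbf x')\le L(\mathbf x)-\frac1n\quad\Longrightarrow\quad\sum_i(1+p_i)(x_i'-x_i)\le0 .\tag{11}
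$$
Indeed, if the sum were positive, the convex rado loss would be strictly increasing from $\mathbf x$ to $\mathbf x'$.

**Step 1: the frozen margins.** Choose distinct $u_1,u_2,\ldots>0$, dense in $(0,\infty)$, such that $\hat\ell$ is differentiable at every $\pm u_j$. The function $\hat\ell(u)-\hat\ell(-u)$ is locally Lipschitz and not constant, so we can also arrange that
$$
\kappa=\tfrac12\big(\hat\ell'(u_1)+\hat\ell'(-u_1)\big)\ne0 .
$$
Put $\rho(\pm u_j)=2^{-j-2}$. Let $\mathbf b^{(n)}\in\mathbb R^{m_n-3}$ contain $\lfloor\rho(u)m_n\rfloor$ copies of each $u=\pm u_j$ with $u_j\le n$, padded with zeros. There is room for them because the weights $\rho$ sum to $1/2$. For $\mathbf y\in\mathbb R^3$, define
$$
F_n(\mathbf y)=D^{(n)}(\mathbf y,\mathbf b^{(n)})-D^{(n)}(\mathbf 0,\mathbf b^{(n)}).
$$

Let $t_n$ be optimal for $D^{(n)}(\mathbf 0,\mathbf b^{(n)})$. The function
$$
\tilde w_n(t)=\mathbb E\,w_n(t+t_n+\sigma\cdot\mathbf b^{(n)})-D^{(n)}(\mathbf 0,\mathbf b^{(n)})
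$$
belongs to $\mathcal V$, and $F_n(\mathbf y)=\min_t\mathbb E\,\tilde w_n(t+\sigma\cdot\mathbf y)$. By Fenchel–Young, the function $D_1$ of $\tilde w_n^\star$ is finite. Lemma 6(ii) then shows that $F_n$ is the function $D_3$ of $\tilde w_n^\star$.

**Step 2: the subgradients converge.** Fix $\mathbf y$, take $n$ large, and put $\mathbf x=(\mathbf y,\mathbf b^{(n)})$. Choose a subgradient of $D^{(n)}$ at $\mathbf x$ and average it over the signed permutations that fix $\mathbf x$. The result $\mathbf p^{(n)}(\mathbf y)$ is still a subgradient. It takes a common value $\gamma_n(u)$ on the copies of $u$, and $\gamma_n(-u)=-\gamma_n(u)$. Swapping two coordinates leaves $D^{(n)}$ unchanged, so the subgradient inequality also gives
$$
x_i<x_j\quad\Longrightarrow\quad p^{(n)}_i\le p^{(n)}_j .\tag{12}
$$

Fix $U=\{\pm u_1,\dots,\pm u_k\}$, and give $\mathbb R^U$ the inner product with weights $\rho$. Put
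$$
P_n=(1+\gamma_n(u))_{u\in U},\qquad\Lambda=(\hat\ell'(u))_{u\in U}.
$$
Both vectors are nonzero, since $P_n(u_1)+P_n(-u_1)=2$ and $\kappa\ne0$.

Suppose $\langle\Lambda,d\rangle<0$. Fix $\theta>0$ so small that $\theta\|d\|_\infty\le1$ and
$$
\sum_{u\in U}\rho(u)\big[\hat\ell(u+\theta d(u))-\hat\ell(u)\big]<0 .
$$
Obtain $\mathbf x'$ by moving each frozen copy of $u\in U$ to $u+\theta d(u)$. The frequencies of these copies tend to $\rho(u)$, so the premise of (11) holds for large $n$. Its conclusion shows that every limit point $P$ of $P_n/\|P_n\|$ satisfies $\langle P,d\rangle\le0$.

This holds for every $d$ with $\langle\Lambda,d\rangle<0$, so $P$ is a nonnegative multiple of $\Lambda$. Hence $P_n/\|P_n\|\to\Lambda/\|\Lambda\|$. Adding the coordinates at $u_1$ and $-u_1$ gives $1/\|P_n\|\to\kappa/\|\Lambda\|$. Therefore $\kappa>0$ and $P_n\to\Lambda/\kappa$.

Define the convex function
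$$
f_\infty(x)=\frac{\hat\ell(x)-\hat\ell(0)}\kappa-x .
$$
Since $k$ was arbitrary, $\gamma_n(u)\to f_\infty'(u)$ at every $u=\pm u_j$. By (12) and density, for $i\le3$ the sequence $p_i^{(n)}(\mathbf y)$ is bounded, and it converges to $f_\infty'(y_i)$ whenever this derivative exists.

**Step 3: the limit game is additive.** The function $\theta\mapsto F_n(\theta\mathbf y)$ is even and convex, and $\sum_{i\le3}y_ip_i^{(n)}(\theta\mathbf y)$ is a subgradient of it at $\theta$. For $0<\theta<1$, this subgradient lies between $0$ and its value at $\theta=1$, which is bounded in $n$. By Step 2, for all but countably many $\theta$ it converges to the derivative of $\theta\mapsto\sum_{i\le3}f_\infty(\theta y_i)$. Integrating over $[0,1]$, dominated convergence gives
$$
F_n(\mathbf y)\longrightarrow f_\infty(y_1)+f_\infty(y_2)+f_\infty(y_3)\qquad\text{for all }\mathbf y\in\mathbb R^3 .
$$

By Step 1 and Lemma 7, this limit is the function $D_3$ of some $v\in\mathcal V$. The corresponding rado loss on three examples is
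$$
\sum_{i\le3}\Big(-\frac{z_i}2+f_\infty\big(-\tfrac{z_i}2\big)\Big)=\sum_{i\le3}\frac{\ell(z_i)-\ell(0)}\kappa .
$$
Theorem 2 with $m=3$ now places $(\ell-\ell(0))/\kappa$ in Table 1, up to an additive constant. This is case (a). ∎
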